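\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\newcommand{\pto}{\xrightarrow{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}_{n}}
\newcommand{\G}{\mathcal{G}_{n}}
\newcommand{\cMB}{c^{\mathrm{MB}}_{n}}

\begin{document}

\title{A Short Proof of the Validity of Bootstrap Calibration for Generalized Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized posterior depends on a learning rate, and generalized
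posterior calibration tunes this rate until a credible interval has
nominal bootstrap coverage. \citet{Tanaka2026a} proved that, with the
posterior median as bootstrap center, the calibrated rate converges to a
ratio of asymptotic variances and the resulting interval has
asymptotically correct coverage. That proof approximates posterior
quantiles and the coverage curve uniformly over learning rates, and then
shows that the root of the curve is stable. We give a shorter proof without
these steps. The endpoints of a credible interval and a transform of the
calibrated rate are both approximate conditional quantiles, and one
elementary lemma finds the limits of both. What remains is a linearization,
common to the data and the resample, and the central limit theorem on the
real line. The theorem is obtained in full, under slightly weaker
assumptions.
\end{abstract}

\section{Introduction}

A Bayesian analysis based on a likelihood needs a model for the whole
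distribution of the data, even when only one feature is of interest. A
generalized posterior asks for less. It tilts the prior by a cumulative
loss, scaled by a learning rate $\omega$ \citep{Bissiri2016}. Its spread,
however, need not reflect sampling variability
\citep{Kleijn2012,Miller2021}. Generalized posterior calibration (GPC), due
to \citet{Syring2019}, therefore chooses $\omega$ so that credible sets
attain their nominal coverage under the bootstrap.

\citet{Syring2019} support GPC with an informal asymptotic argument, and
\citet{Sugasawa2026} gives a heuristic justification of a
Dirichlet-weighted version at fixed rates. The rules of \citet{Onizuka2026}
and \citet{Tanaka2026b} select a rate without solving a coverage equation.
Our subject is Theorem~1 of \citet{Tanaka2026a}, which concerns
median-centered GPC for a scalar functional. It says that every approximate
solution of the bootstrap coverage equation converges to an explicit rate
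$\omega^{\circ}_{g}$ and gives asymptotically nominal coverage.

The proof in that paper, the only one we know of, has four stages. It
expands the empirical and bootstrap minimizers separately. It then expands
the posterior quantiles uniformly in $\omega$, deduces uniform convergence
of the coverage curve from a conditional form of P\'olya's theorem, and
concludes by root stability. The last two stages are described there as
adaptations of the same author's earlier theory for a criterion centered at
the empirical minimizer, which we know only through that description.

Our proof never approximates the coverage curve as a function of $\omega$.
It looks at two rates only, the target $\omega^{\circ}_{g}$ and the selected
rate $\widetilde{\omega}$. The calibration equation says that
$(\omega^{\circ}_{g}/\widetilde{\omega})^{1/2}$ is an approximate
conditional quantile of a scalar bootstrap statistic. Posterior normality
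says that an interval endpoint is an approximate conditional quantile of a
function of a Gaussian vector. One lemma on such quantiles thus replaces
the uniform quantile inversion, P\'olya's theorem, and the root-stability
argument. Working under the joint law of the data and the bootstrap counts
also reduces the first stage to a single expansion. No result of
\citet{Tanaka2026a} is used.

Several of the ideas involved are not ours. \citet[Section~3.2 of the arXiv
version]{Syring2019} already remark, informally and for ellipsoidal regions,
that solving for $\omega$ amounts asymptotically to finding a quantile of an
approximate pivot. The link between calibration and bootstrap quantiles
goes back to \citet{Beran1987} and \citet{Loh1991}, and scoring a point by
the smallest member of a nested family that contains it is also used in
conformal prediction \citep{Gupta2022}. Our lemma is a conditional version,
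with slack, of the textbook fact that quantiles converge when distribution
functions do \citep[Lemma~21.2]{vanderVaart1998}. Passing between
conditional and joint orders in probability is standard for bootstrapped
$M$-estimators \citep[e.g.,][]{Cheng2010}. Our contribution is to turn the
remark of Syring and Martin into a complete proof of Tanaka's theorem, in
which the same lemma handles both the posterior and the calibration.

Section~\ref{sec:gpc} fixes notation and Section~\ref{sec:approach} explains
the idea. The results are stated in Section~\ref{sec:theory}, followed by
closing remarks in Section~\ref{sec:conclusion}. Appendix~\ref{sec:proofs}
contains the complete proofs.

\section{Generalized Posterior Calibration}
\label{sec:gpc}

The data $\mathcal{D}_{n}=(Y_{1},\ldots,Y_{n})$ are the first $n$ terms of an
i.i.d.\ sequence with law $P$. We are given a loss $\ell(\theta;y)$, a
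possibly improper prior density $p$ on a Borel set
$\Theta\subset\mathbb{R}^{d}$, and a real functional $g$, all measurable.
The estimand is $g^{\dagger}=g(\theta^{\dagger})$, where $\theta^{\dagger}$
minimizes $\EE_{P}[\ell(\theta;Y)]$. Learning rates range over
$\Omega=[\underline{\omega},\overline{\omega}]\subset(0,\infty)$.

Let $\G$ be the $\sigma$-field generated by $\mathcal{D}_{n}$ and by any
simulation used to select the rate. A \emph{random rate} is a sequence of
$\G$-measurable variables $\omega_{n}\in\Omega$. The bootstrap counts
$M\sim\operatorname{Multinomial}(n;1/n,\ldots,1/n)$ are independent of $\G$,
and $\PP$ denotes the joint law of all random quantities.

We treat the data and the resample together through a weight vector $w$,
equal either to $\one=(1,\ldots,1)$ or to $M$. Put
\[
P^{w}_{n}h=\frac{1}{n}\sum_{i=1}^{n}w_{i}h(Y_{i}),\qquad
\pi^{w}_{\omega}(\theta)\propto
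\exp\{-n\omega P^{w}_{n}\ell(\theta;\cdot)\}\,p(\theta).
\]
Fix $0<\beta_{L}<1/2<\beta_{U}<1$ with $\beta_{U}-\beta_{L}=1-\alpha$. Let
$q^{w}_{\beta}(\omega)$ be the lower $\beta$-quantile of $g(\theta)$ under
$\pi^{w}_{\omega}$, and let
\[
C^{w}(\omega)=[q^{w}_{\beta_{L}}(\omega),\,q^{w}_{\beta_{U}}(\omega)].
\]
If $\pi^{w}_{\omega}$ is improper, its quantiles are set to zero and
$C^{w}(\omega)$ is taken to be empty. The median-centered criterion is
\begin{equation}
\cMB(\omega)=\PP\{q^{\one}_{1/2}(\omega)\in C^{M}(\omega)\mid\G\}.
\label{eq:criterion}
\end{equation}
This is a finite sum over the values of $M$. It depends on $\G$ only through
the data, and \eqref{eq:criterion} remains true when a random rate is
substituted for $\omega$. A random rate $\widetilde{\omega}$ is an
\emph{approximate root} if
\begin{equation}
|\cMB(\widetilde{\omega})-(1-\alpha)|
\le\inf_{\omega\in\Omega}|\cMB(\omega)-(1-\alpha)|+\rho_{n},
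\qquad0\le\rho_{n}=\op.
\label{eq:root}
\end{equation}

\section{Proposed Approach}
\label{sec:approach}

Let $\Phi$ be the $N(0,1)$ distribution function, and put
$z_{\beta}=\Phi^{-1}(\beta)$, $z_{L}=z_{\beta_{L}}<0$ and
$z_{U}=z_{\beta_{U}}>0$. The Lipschitz function
\[
\gamma(x)=\max\{x/z_{L},\,x/z_{U}\}
\]
is the least $s\ge0$ for which $x\in[sz_{L},sz_{U}]$. If $Z\sim N(0,1)$, then
$\gamma(Z)$ has distribution function
\begin{equation}
\Gamma(s)=\Phi(sz_{U})-\Phi(sz_{L})\quad(s\ge0),\qquad\Gamma(s)=0\quad(s<0).
\label{eq:Gamma}
\end{equation}
This function is continuous, it is strictly increasing on $[0,\infty)$, and
$\Gamma(1)=1-\alpha$.

As motivation, suppose that all normal approximations were exact. In units
of the standard error, the credible interval would be the estimate plus
$[sz_{L},sz_{U}]$, where $s=(\omega^{\circ}_{g}/\omega)^{1/2}$. Coverage
would be the event $\gamma(Z)\le s$. Calibration would then set $s$ equal to
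the $(1-\alpha)$-quantile of $\gamma(Z)$, which is $1$.

In the actual problem, the statistic is known only up to $\op$, and so is
the level of the quantile. Lemma~\ref{lem:quantile} below permits both
errors. The error in the level is a total variation distance when the lemma
is applied to an endpoint, and it is the residual of the coverage equation
when the lemma is applied to the rate. Neither continuity nor monotonicity
of $\cMB$ is needed.

\section{Theoretical Properties}
\label{sec:theory}

\subsection{Regularity conditions}

Write $\psi(y)=\nabla\ell(\theta^{\dagger};y)$,
$J=\EE_{P}[\nabla^{2}\ell(\theta^{\dagger};Y)]$ and
$V=\EE_{P}[\psi(Y)\psi(Y)^{\top}]$, with derivatives taken in $\theta$.

\begin{assumption}[Loss and minimizers]\label{as:mest}
On an open ball $\mathcal{N}\subset\Theta$ centered at $\theta^{\dagger}$,
the function $\ell(\cdot;y)$ is of class $C^{2}$ for $P$-almost all $y$, and
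$\sup_{\theta\in\mathcal{N}}\|\nabla^{2}\ell(\theta;Y)\|$ is square
integrable. The score $\psi(Y)$ is centered and square integrable, and $J$ is
positive definite. For each $w\in\{\one,M\}$, there is a measurable function
$\widehat{\theta}^{w}$ of $(\mathcal{D}_{n},w)$ such that
$\widehat{\theta}^{w}\pto\theta^{\dagger}$ and, with probability tending to
one, $\widehat{\theta}^{w}$ is a local minimizer of
$\theta\mapsto P^{w}_{n}\ell(\theta;\cdot)$.
\end{assumption}

\begin{assumption}[Posterior normality]\label{as:bvm}
For each $w\in\{\one,M\}$,
\[
\delta^{w}_{n}:=\sup_{\omega\in\Omega}d_{\mathrm{TV}}
\bigl(\pi^{w}_{\omega},\,N_{d}(\widehat{\theta}^{w},(n\omega J)^{-1})\bigr)\pto0.
\]
Here $d_{\mathrm{TV}}(\mu,\nu)=\sup_{E}|\mu(E)-\nu(E)|$, and the distance is
defined to be $1$ if the posterior is improper.
\end{assumption}

\begin{assumption}[Functional]\label{as:functional}
The map $g$ is differentiable at $\theta^{\dagger}$, with gradient $\dot{g}$.
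Both $A_{g}=\dot{g}^{\top}J^{-1}\dot{g}$ and
$B_{g}=\dot{g}^{\top}J^{-1}VJ^{-1}\dot{g}$ are positive.
\end{assumption}

These conditions follow from Assumptions~1--3 of \citet{Tanaka2026a}. The
bootstrap conditions there are conditional on the data, but for any events
$E_{n}$, Markov's inequality and bounded convergence show that
$\PP(E_{n}\mid\mathcal{D}_{n})\pto0$ if and only if $\PP(E_{n})\to0$.
Posterior normality is stated there for
$\sqrt{n}(\theta-\widehat{\theta}^{w})$, and this change of variables
preserves total variation distance.

We do not assume the following conditions of that paper: a $(2+\delta)$th
moment of the score, nonsingularity of $V$, a rate for
$\widehat{\theta}^{\one}$, convergence of the empirical and bootstrap
Hessians, regularity of the prior, and continuity of $\nabla g$.

\subsection{Conditional quantiles and first-order validity}

\begin{lemma}[Approximate conditional quantiles]\label{lem:quantile}
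Let $\F$ be $\sigma$-fields and let $G$ be a continuous distribution
function. Suppose that $X_{n}=U_{n}+\op$, where
$\PP(U_{n}\le x\mid\F)\pto G(x)$ for every $x$.
\begin{enumerate}
\item[(a)] For every $x$, $\PP(X_{n}\le x\mid\F)\pto G(x)$.
\item[(b)] Let $G$ be strictly increasing near $t$. If $t_{n}$ is
$\F$-measurable and
\begin{equation}
\PP(X_{n}<t_{n}\mid\F)-\eta_{n}\le G(t)\le\PP(X_{n}\le t_{n}\mid\F)+\eta_{n}
\label{eq:approx-quantile}
\end{equation}
for some $\eta_{n}=\op$, then $t_{n}\pto t$.
\end{enumerate}
\end{lemma}

The first use of the lemma locates the endpoints and the median. Define
\[
\omega^{\circ}_{g}=\frac{A_{g}}{B_{g}},\qquad
f=-\frac{\dot{g}^{\top}J^{-1}\psi}{\sqrt{B_{g}}},\qquad
S^{w}_{n}=\sqrt{n}\,P^{w}_{n}f.
\]
The variable $f(Y)$ has mean $0$ and variance $1$.

\begin{proposition}[Posterior quantiles at a random rate]\label{prp:endpoints}
Under Assumptions~\ref{as:mest}--\ref{as:functional}, let $\omega_{n}$ be a
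random rate and put $s_{n}=(\omega^{\circ}_{g}/\omega_{n})^{1/2}$. For
$w\in\{\one,M\}$ and $\beta\in(0,1)$,
\[
\sqrt{n/B_{g}}\,\{q^{w}_{\beta}(\omega_{n})-g^{\dagger}\}
=S^{w}_{n}+s_{n}z_{\beta}+\op.
\]
\end{proposition}

The second use locates the rate. It gives Theorem~1 of \citet{Tanaka2026a},
with $\omega^{\circ}_{g}$ now allowed to be an endpoint of $\Omega$.

\begin{theorem}[Validity of median-centered calibration]\label{thm:main}
Let Assumptions~\ref{as:mest}--\ref{as:functional} hold and let
$\omega^{\circ}_{g}\in\Omega$. Every approximate root $\widetilde{\omega}$
in the sense of \eqref{eq:root} satisfies
\[
\widetilde{\omega}\pto\omega^{\circ}_{g}
\qquad\text{and}\qquad
\PP\{g^{\dagger}\in C^{\one}(\widetilde{\omega})\}\longrightarrow1-\alpha.
\]
\end{theorem}

\subsection{Computed rates and independent clusters}

\begin{corollary}[Arbitrary selection rules]\label{cor:computed}
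Under the assumptions of Theorem~\ref{thm:main}, a random rate satisfies
$\cMB(\omega_{n})\pto1-\alpha$ if and only if
$\omega_{n}\pto\omega^{\circ}_{g}$. In that case
$\PP\{g^{\dagger}\in C^{\one}(\omega_{n})\}\to1-\alpha$.
\end{corollary}

Suppose that a numerical estimate of $\cMB(\omega_{n})$ is within $\op$ of
both $\cMB(\omega_{n})$ and $1-\alpha$. Then Corollary~\ref{cor:computed}
applies, which recovers Corollary~2 of \citet{Tanaka2026a}. As noted in that
paper, calibration for i.i.d.\ clusters is the special case in which each
$Y_{i}$ is a cluster and $\ell$ is its total loss.

\section{Conclusion}
\label{sec:conclusion}

The validity of median-centered GPC follows from two applications of one
lemma, first to the posterior and then to the bootstrap. Our proof shares
with the original one a Taylor expansion, the delta method, the central
limit theorem and Slutsky's lemma. It omits the separate bootstrap
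expansion, with its estimate for replacing fitted scores by true scores, and
it derives nothing uniformly in the learning rate. The supremum in
Assumption~\ref{as:bvm} serves only to bound the distance at
$\omega^{\circ}_{g}$ and at $\widetilde{\omega}$. The uniform limits of the
coverage curves in \citet{Tanaka2026a} are of independent interest, but the
theorem does not need them.

\appendix

\section{Proofs for Section~\ref{sec:theory}}
\label{sec:proofs}

\subsection{Preliminary expansion and central limit theorem}

We first show that, for $w\in\{\one,M\}$,
\begin{equation}
\sqrt{n}(\widehat{\theta}^{w}-\theta^{\dagger})
=-J^{-1}\sqrt{n}\,P^{w}_{n}\psi+\op=O_{\PP}(1).
\label{eq:linear}
\end{equation}
The weights are nonnegative and independent of the data, with
$\sum_{i}w_{i}=n$ and $\EE[w_{i}^{2}]\le2$. Conditioning on $w$ shows that,
for real $h\in L^{2}(P)$, the average $P^{w}_{n}h$ has mean $\EE_{P}[h]$ and
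variance at most $2\operatorname{Var}_{P}(h)/n$. Hence
$\sqrt{n}\,P^{w}_{n}\psi=O_{\PP}(1)$ and
$P^{w}_{n}\nabla^{2}\ell(\theta^{\dagger};\cdot)\pto J$.

With probability tending to one, $\widehat{\theta}^{w}$ is a stationary point
in $\mathcal{N}$, so that
\[
0=P^{w}_{n}\psi+J_{n}(\widehat{\theta}^{w}-\theta^{\dagger}),\qquad
J_{n}=\int_{0}^{1}P^{w}_{n}\nabla^{2}\ell
\bigl(\theta^{\dagger}+t(\widehat{\theta}^{w}-\theta^{\dagger});\cdot\bigr)\,dt.
\]
For small $r>0$, let $h_{r}(y)=\sup_{\|\theta-\theta^{\dagger}\|\le r}
\|\nabla^{2}\ell(\theta;y)-\nabla^{2}\ell(\theta^{\dagger};y)\|$. When
$\|\widehat{\theta}^{w}-\theta^{\dagger}\|\le r$, we have
$\|J_{n}-P^{w}_{n}\nabla^{2}\ell(\theta^{\dagger};\cdot)\|\le P^{w}_{n}h_{r}$.
This bound has mean $\EE_{P}[h_{r}]$, which tends to zero with $r$ by
dominated convergence. Markov's inequality now gives $J_{n}\pto J$, and
\eqref{eq:linear} follows.

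We also need the limit of a bootstrapped scalar mean \citep{Bickel1981}:
\begin{equation}
\text{almost surely, the law of }S^{\one}_{n}-S^{M}_{n}\text{ given }\G
\text{ converges weakly to }N(0,1).
\label{eq:clt}
\end{equation}
The usual proof \citep[Theorem~23.4]{vanderVaart1998} is as follows. By the
Lindeberg--Feller theorem \citep[Proposition~2.27]{vanderVaart1998},
$\sum_{j}(W_{nj}-\EE W_{nj})\rightsquigarrow N(0,1)$ whenever the $W_{nj}$
are independent for each $n$, $\sum_{j}\operatorname{Var}(W_{nj})\to1$, and
$\sum_{j}\EE[W_{nj}^{2}\mathbb{I}\{|W_{nj}|>\epsilon\}]\to0$ for all
$\epsilon>0$. Given the data, take $W_{nj}=-f(Y^{*}_{j})/\sqrt{n}$, where
$Y^{*}_{1},\ldots,Y^{*}_{n}$ is the resample. By the strong law, the sum of
variances $P^{\one}_{n}f^{2}-(P^{\one}_{n}f)^{2}$ tends to $1$. Likewise, the
Lindeberg sum $P^{\one}_{n}[f^{2}\mathbb{I}\{|f|>\epsilon\sqrt{n}\}]$ has
upper limit at most $\EE_{P}[f^{2}\mathbb{I}\{|f|>K\}]$ for every integer
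$K$, so it tends to zero. This proves \eqref{eq:clt}.

\subsection{Proof of Lemma~\ref{lem:quantile}}

Fix $\epsilon>0$. The variable $p_{n}=\PP(|X_{n}-U_{n}|>\epsilon\mid\F)$ is
$\op$ because its mean tends to zero, and
\[
\PP(U_{n}\le x-\epsilon\mid\F)-p_{n}\le\PP(X_{n}\le x\mid\F)
\le\PP(U_{n}\le x+\epsilon\mid\F)+p_{n}.
\]
Continuity of $G$ gives (a). Next, \eqref{eq:approx-quantile} implies
\begin{align*}
\PP(X_{n}\le t+\epsilon\mid\F)-\eta_{n}&\le G(t)\quad\text{on }\{t_{n}>t+\epsilon\},\\
\PP(X_{n}\le t-\epsilon\mid\F)+\eta_{n}&\ge G(t)\quad\text{on }\{t_{n}<t-\epsilon\}.
\end{align*}
By (a), the left sides converge in probability to $G(t+\epsilon)>G(t)$ and
$G(t-\epsilon)<G(t)$, respectively. Both events therefore have probability
tending to zero, which is (b). \qed

\subsection{Proof of Proposition~\ref{prp:endpoints}}

Let $\F$ be generated by $\G$ and $M$. Take $\xi\sim N_{d}(0,J^{-1})$
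independent of $\F$, and put
\[
\vartheta=\widehat{\theta}^{w}+\frac{\xi}{\sqrt{n\omega_{n}}},\qquad
Z=\frac{\dot{g}^{\top}\xi}{\sqrt{A_{g}}}.
\]
Given $\F$, the variable $Z$ is standard normal, and $\vartheta$ has the
Gaussian law of Assumption~\ref{as:bvm} at $\omega=\omega_{n}$. Extend $g$ by
zero outside $\Theta$. Since $\omega_{n}\in\Omega$, both $\omega_{n}$ and
$s_{n}$ are bounded away from $0$ and $\infty$. By \eqref{eq:linear},
$\sqrt{n}(\vartheta-\theta^{\dagger})=O_{\PP}(1)$, and differentiability of
$g$ gives
\[
\sqrt{n/B_{g}}\,\{g(\vartheta)-g^{\dagger}\}=S^{w}_{n}+s_{n}Z+\op.
\]
In other words, $a_{n}(g(\vartheta))=Z+\op$ for the strictly increasing,
$\F$-measurable map
$a_{n}(x)=\{\sqrt{n/B_{g}}\,(x-g^{\dagger})-S^{w}_{n}\}/s_{n}$.

The quantile $q=q^{w}_{\beta}(\omega_{n})$ satisfies
$\pi^{w}_{\omega_{n}}(g<q)\le\beta\le\pi^{w}_{\omega_{n}}(g\le q)$. Hence
\[
\PP\{g(\vartheta)<q\mid\F\}-\delta^{w}_{n}\le\beta
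\le\PP\{g(\vartheta)\le q\mid\F\}+\delta^{w}_{n}.
\]
These inequalities also hold when the posterior is improper, since then
$\delta^{w}_{n}=1$. They are \eqref{eq:approx-quantile} with
$X_{n}=a_{n}(g(\vartheta))$, $t_{n}=a_{n}(q)$, $G=\Phi$ and $t=z_{\beta}$.
Lemma~\ref{lem:quantile}(b), with $U_{n}=Z$, gives $a_{n}(q)\pto z_{\beta}$.
Multiplying by $s_{n}$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\omega_{n}$ be any random rate. For a point $x$, write
$u=\sqrt{n/B_{g}}\,(x-g^{\dagger})-S^{w}_{n}$. Let $r_{L}$ and $r_{U}$ be the
$\op$ remainders in Proposition~\ref{prp:endpoints} at the levels $\beta_{L}$
and $\beta_{U}$. Whenever $\pi^{w}_{\omega_{n}}$ is proper,
\[
x\in C^{w}(\omega_{n})
\iff s_{n}z_{L}+r_{L}\le u\le s_{n}z_{U}+r_{U}
\iff\max\Bigl\{\frac{u-r_{L}}{z_{L}},\frac{u-r_{U}}{z_{U}}\Bigr\}\le s_{n}.
\]
The maximum differs from $\gamma(u)$ by at most
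$|r_{L}/z_{L}|+|r_{U}/z_{U}|$. For $w=M$ and $x=q^{\one}_{1/2}(\omega_{n})$,
Proposition~\ref{prp:endpoints} gives $u=S^{\one}_{n}-S^{M}_{n}+\op$, because
$z_{1/2}=0$. For $w=\one$ and $x=g^{\dagger}$, we have $u=-S^{\one}_{n}$. Call
the two maxima $X_{n}$ and $T_{n}$. Set each equal to $s_{n}+1$ when its
posterior is improper, an event whose probability tends to zero by
Assumption~\ref{as:bvm}. As $\gamma$ is Lipschitz,
\begin{align}
\cMB(\omega_{n})&=\PP(X_{n}\le s_{n}\mid\G),
&X_{n}&=\gamma(S^{\one}_{n}-S^{M}_{n})+\op,\label{eq:boot}\\
\PP\{g^{\dagger}\in C^{\one}(\omega_{n})\}&=\PP(T_{n}\le s_{n}),
&T_{n}&=\gamma(-S^{\one}_{n})+\op.\label{eq:real}
\end{align}
By \eqref{eq:clt} and \eqref{eq:Gamma}, Lemma~\ref{lem:quantile} applies to
$X_{n}$ with $\F=\G$ and $G=\Gamma$.

First take $\omega_{n}=\omega^{\circ}_{g}$, so that $s_{n}=1$. Part (a) of the
lemma gives $\cMB(\omega^{\circ}_{g})\pto\Gamma(1)=1-\alpha$. Since
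$\omega^{\circ}_{g}\in\Omega$, inequality \eqref{eq:root} then forces
$\cMB(\widetilde{\omega})\pto1-\alpha$.

Now take $\omega_{n}=\widetilde{\omega}$. By \eqref{eq:boot}, condition
\eqref{eq:approx-quantile} holds with $t_{n}=s_{n}$, $t=1$ and
$\eta_{n}=|\cMB(\widetilde{\omega})-(1-\alpha)|$. Part (b) gives
$s_{n}\pto1$, that is, $\widetilde{\omega}\pto\omega^{\circ}_{g}$. Finally,
$-S^{\one}_{n}\rightsquigarrow Z\sim N(0,1)$ by the central limit theorem, so
$T_{n}-s_{n}\rightsquigarrow\gamma(Z)-1$. Since $\Gamma$ is continuous, the
coverage probability \eqref{eq:real} tends to $\Gamma(1)=1-\alpha$. \qed

\subsection{Proof of Corollary~\ref{cor:computed}}

The last paragraph above used only $\cMB(\widetilde{\omega})\pto1-\alpha$, so
it proves the forward implication and the coverage statement. Conversely, let
$s_{n}\pto1$. Then $X_{n}-s_{n}+1=X_{n}+\op$, and
Lemma~\ref{lem:quantile}(a) gives
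$\cMB(\omega_{n})=\PP(X_{n}-s_{n}+1\le1\mid\G)\pto1-\alpha$. \qed

\end{document}
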